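# The Horizon Complexity of s-Rectangular Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, for every `s`-rectangular uncertainty set, how many simulator calls are needed to solve a robust Markov Decision Process (MDP) with an arbitrarily large state space. The upper and lower bounds agree up to logarithmic factors in the exponent and a constant factor in the accuracy. Both are governed by a *temperature* that we attach to the robust Bellman operator. For $L_p$ reward uncertainty with $1<p<\infty$ and bounded value span, the cost at horizon $H$ is $\exp(\tilde\Theta(H^{1/p}))$, against $\exp(\tilde\Theta(H))$ for non-robust MDPs. In the same regime, our iteration replaces the factor $H$ in the running time of robust value iteration by $H^{1/p}$.

## 1 Introduction

A robust MDP asks for a policy that does well under every model in an uncertainty set [2, 3]. When the set is `s`-rectangular, the optimal value is the fixed point of a contracting Bellman operator [4]. Kumar, Levy, Wang and Mannor [1] showed that for $L_p$ balls this operator is a water filling computation, so one robust backup costs about as much as a nominal one. They concluded that these robust MDPs are no harder than ordinary ones, and asked what other uncertainty sets would give.

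That comparison concerns a single backup. It leaves untouched the dependence on the horizon $H=1/(1-\gamma)$, which enters value iteration linearly and large-state planning exponentially [11]. We ask how the shape of the uncertainty set changes this dependence.

We answer the question for all `s`-rectangular sets, including those that couple rewards and transitions. The temperature of a Bellman operator is the largest $\lambda$ for which its increments lie between a soft minimum and a soft maximum of temperature $\lambda$, up to a small slack. The ratio of the value scale to the temperature defines a *depth* $D$. Our main result, Theorem 4, is that planning costs $\exp(\tilde\Theta(D))$ simulator calls. The operator need not be convex, concave or differentiable.

For $L_p$ balls with reward radius $\alpha$, kernel radius $\beta$, $A$ actions and value span $B$, we find

$$D\;\approx\;\min\Big\{H,\ (B/\alpha)^{1-1/p}(AH)^{1/p}\Big\}+\beta^2H .$$

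Reward uncertainty therefore makes planning *easier* than in the nominal problem. Kernel uncertainty preserves the gain as long as $\beta^2H\lesssim H^{1/p}$. For a general fixed set, the cost is $\exp(H^{1-\Omega(1)})$ exactly when the Bellman operator has a Hölder continuous gradient.

**Related Work.** Fast robust backups are developed in [1, 5, 6] and are used inside iterations that contract at rate $\gamma$. Recent work gives strongly polynomial algorithms at a fixed discount [7, 8], a quasipolynomial algorithm for sup-norm contractions [9], and polynomial-time approximation of concurrent games [10]. All these bounds grow with the number of states.

Planning at a cost independent of the state space goes back to sparse sampling [11], which is exponential in $H$. The works closest to ours [12, 13] use entropy regularization to obtain polynomial dependence on the accuracy at a fixed discount. For optimal stopping, [14] obtains polynomial dependence on the horizon at fixed accuracy. Regularized policy iteration is known to converge globally at rate $\gamma$ and locally at a quadratic rate [15, 16].

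We borrow several ideas. The exponential change of variables is that of linearly solvable MDPs [17], used for robust MDPs in [18]. Bounding a recursion between two entropic ones, and solving it in small increments, are techniques from quadratic backward stochastic differential equations [19, 20]. The geometric stopping time in our update is that of $\lambda$-policy iteration [21].

## 2 Preliminary

### 2.1 Notations

$\Delta_b$ is the probability simplex in $\mathbb R^b$, $x_+=\max(x,0)$, and $\mathrm{sp}(v)=\max v-\min v$. Scalar functions act on vectors componentwise, and $1/p+1/q=1$. For $m\in\Delta_b$ and $\lambda>0$, let

$$\mathrm{smax}_{m,\lambda}(w)=\lambda\ln\langle m,e^{w/\lambda}\rangle,\qquad \mathrm{smin}_{m,\lambda}(w)=-\mathrm{smax}_{m,\lambda}(-w).$$

The soft maximum is nonincreasing in $\lambda$. We use the inequalities of Gibbs, Jensen and Hoeffding:

$$\langle m',w\rangle\le \mathrm{smax}_{m,\lambda}(w)+\lambda\,\mathrm{KL}(m'\|m),\qquad 0\le \mathrm{smax}_{m,\lambda}(w)-\langle m,w\rangle\le \frac{\|w\|_\infty^2}{2\lambda}.\tag{1}$$

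### 2.2 Robust Markov Decision Processes

There are $S$ states, with $S$ finite but arbitrarily large, and $H\ge2$. Each state has $b\ge2$ *branches*. Branch $i$ of state $s$ pays $R_0(s,i)$ and leads to a state drawn from $K(\cdot|s,i)$.

Nature chooses $(r,P)$ from a compact convex set $\mathcal U_s\subset\mathbb R^A\times(\Delta_b)^A$. Action $a$ then earns an extra reward $r_a$ and takes branch $i$ with probability $P_a(i)$. With $Q^v_s(i)=R_0(s,i)+\gamma\langle K(\cdot|s,i),v\rangle$, the optimal robust Bellman operator is

$$(\mathcal Tv)(s)=F_s(Q^v_s),\qquad F_s(u)=\max_{\pi\in\Delta_A}\ \min_{(r,P)\in\mathcal U_s}\sum_a\pi_a\big(r_a+\langle P_a,u\rangle\big).$$

Its fixed point $v^*$ is the optimal robust value [4]. Fixing a policy $\pi$ gives the operator $\mathcal T^\pi$, whose fixed point is the robust value $v^\pi$.

Every `s`-rectangular model has this form, with the allowed transitions as branches. If only rewards are uncertain, we may take the actions as branches and the nominal kernel as $K$, so that $b=A$.

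We call $F:\mathbb R^b\to\mathbb R$ an *aggregator* if it is monotone and $F(u+c\mathbf 1)=F(u)+c$. Aggregators are 1-Lipschitz in the sup-norm. Our general results use only these properties, so they also cover zero-sum stochastic games.

### 2.3 Planning

A query $(s,i)$ returns $R_0(s,i)$ and a sample from $K(\cdot|s,i)$. Consider all models with $F_s=F$ at every state and $\mathrm{sp}(v^*)\le B$. Let $\mathrm{Cost}(F,H,B,\epsilon)$ be the least number of queries that suffices, on all of them, to estimate $v^*(s_0)$ within $\epsilon$ with probability $2/3$. The planner knows $F,H,B$ and $s_0$.

## 3 Method

**Definition 1.** An aggregator $F$ is *$(\lambda,\eta)$-soft* if for every $u$ there are *witnesses* $m^-,m^+\in\Delta_b$ such that

$$\mathrm{smin}_{m^-,\lambda}(w)-\eta\ \le\ F(u+w)-F(u)\ \le\ \mathrm{smax}_{m^+,\lambda}(w)+\eta\qquad\text{for all }w.\tag{2}$$

Its *temperature* and *depth* are

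$$\lambda_F(\eta)=\sup\{\lambda: F\text{ is }(\lambda,\eta)\text{-soft}\},\qquad D(\epsilon)=\sup_{\epsilon\le E\le B}\frac{E}{\lambda_F(E/H)} .$$

If the aggregators vary with the state, $D$ is the largest of their depths.

Softness is preserved when $\lambda$ decreases or $\eta$ increases. Uniform witnesses give $\lambda_F(\eta)\ge\eta/\ln b$, so $D\le H\ln b$.

For the non-robust aggregator $F=\max$, equality holds. Indeed, testing (2) at $u=0$ with $w_i=0$ and the other coordinates tending to $-\infty$ forces $m^+_i\ge e^{-\eta/\lambda}$ for each $i$. At the other extreme, $\mathrm{smax}_{m,\tau}$ is $(\tau,0)$-soft, which explains the name.

### 3.1 General `s`-rectangular robust Markov Decision Processes

Algorithm 1 raises $v$ towards $v^*$ from below. Each update computes the Bellman residual and propagates it along a Markov chain through one linear system. The horizon is doubled in phases, which keeps the error comparable to $B$. We write $\mathcal T_h$ for the operator with discount $1-1/h$, and compute $Q^v_s$ with the current discount.

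**Algorithm 1.** Input: $0<\epsilon\le B$ and $N=256\,(1+D(\epsilon/128))$. Start from $h=1$ and $v(s)=F_s(R_0(s,\cdot))$. While $h<H$, run the following phase.

1. Set $h'=\min(2h,H)$ and $v\leftarrow v+(h'/h-1)(v(s_0)-4B)$. Set $h\leftarrow h'$ and $E\leftarrow8B$.
2. While $E>B$, or while $h=H$ and $E>\epsilon$, perform an *update*:
   - Compute $g=(\mathcal T_hv-v)_+$. If $N>h$, set $w=g$.
   - If $N\le h$, set $\lambda=E/N$ and $\rho=N/(4h)$. Let $m_s$ be the average of the two witnesses of $(2\lambda,E/(128H))$-softness of $F_s$ at $Q_s^v$. With $M(\cdot|s)=\sum_im_s(i)K(\cdot|s,i)$, solve for $Y$ and set $w$:
$$Y=e^{-g/\lambda}\big(\rho+(1-\rho)MY\big),\qquad w=\lambda\Big(\ln\frac{2}{1+Y}-\frac18\Big)_+.\tag{3}$$
   - Set $v\leftarrow v+w$ and $E\leftarrow(1-\frac1{64N})E$.

**Theorem 1.** *If $\mathrm{sp}(v^*)\le B$, Algorithm 1 ends with $\|v-v^*\|_\infty\le\epsilon$ after*
$$J=O\big((1+D(\epsilon/128))\ln(HB/\epsilon)\big)$$
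*updates.*

*Proof.* See Appendix A. The left inequality in (2) shows that an update never overshoots. The right one shows that it gains $\lambda/32$ wherever the error is nearly maximal. ∎

### 3.2 `S`-rectangular $L_p$ robust Markov Decision Processes

Let $1\le p<\infty$, $A\ge2$ and $\alpha>0$. Action $a$ has its own branches $(a,1),\dots,(a,n)$, with positive nominal probabilities $P_{0,a}(j)$. All other transitions are forbidden. The uncertainty set is

$$\mathcal U_p=\{(r,P):\ \|r\|_p\le\alpha,\ \|P-P_0\|_p\le\beta\},\qquad \delta:=\frac{\beta}{\min_{a,j}P_{0,a}(j)}\le1 .$$

We take $\beta=0$ when $n=1$.

**Theorem 2.** *Let $\Gamma=(B/\alpha)^{1/q}(AH)^{1/p}$. For every $\epsilon\le B$, the depth of $\mathcal U_p$ satisfies*

$$\max\Big\{\tfrac19\min(H,\Gamma),\ \tfrac12\beta^2H\Big\}\ \le\ D(\epsilon)\ \le\ \max\Big\{\min(H\ln A,\ p\Gamma),\ \delta^2H\Big\}.$$

*Proof.* See Appendix C. We give the water filling equation of [1] an exponential tail below the water level. This makes it exactly soft and moves its solution very little. ∎

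The exponent $1/p$ has a simple interpretation. An action at the water level can be played with a small probability $t$ at a loss of order $\alpha t^q$. A binary decision spread over $L$ steps therefore costs about $\alpha L^{1-q}$. Within $H$ steps, a budget $B$ buys about $(B/\alpha)^{1/q}H^{1/p}$ such decisions.

The span bound holds, for example, in goal-reaching tasks. Suppose all states share $\alpha$, and every allowed trajectory earns nominal return in $[0,B]$. The uniform policy minimizes the penalty $\alpha\|\pi\|_q$, so $v^*+\alpha A^{-1/p}H$ takes values in $[0,B]$.

## 4 Optimal Policies

A policy that is greedy for an $\epsilon$-accurate value is $2H\epsilon$-optimal, so Theorem 1 also yields near-optimal policies. In the model of [1] these are threshold policies. Classical robust policy iteration inherits the faster rate without modification.

**Theorem 3.** *Let every state carry an $L_p$ set with $\alpha_s\ge\alpha$ and $\delta_s\le\delta$. If $\|v^*-v^\pi\|_\infty\le E$ and $\pi'$ is greedy for $v^\pi$, then*

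$$\|v^*-v^{\pi'}\|_\infty\le\Big(1-\frac{2^{-13}}{1+p(E/\alpha)^{1/q}(AH)^{1/p}+\delta^2H}\Big)E .$$

*Proof.* See Appendix C, where we show that $v^{\pi'}$ dominates the update (3). ∎

## 5 Time complexity

We now state the main result.

**Theorem 4.** *There is an absolute constant $C$ such that, for every aggregator $F$, every $H\ge2$ and every $0<\epsilon\le B/33$,*

$$\tfrac13\,e^{D(33\epsilon)/16}-b\lceil H\rceil\ \le\ \mathrm{Cost}(F,H,B,\epsilon)\ \le\ \exp\Big(C\big(1+D(\epsilon/256)\big)\ln^2\frac{bHB}{\epsilon}\Big).$$

*Proof.* See Appendix B. For the upper bound we simulate Algorithm 1 by nested rollouts. For the lower bound, the minimax theorem turns any failure of (2) into rewards that raise $v^*(s_0)$ but are exponentially hard to find. ∎

The planner queries only states it has already seen. It also handles state-dependent aggregators, if a query reveals $F_s$. The lower bound holds even when $K$ is deterministic and known.

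**Corollary 1.** *Fix $F$, $B$ and $0<\epsilon\le B/33$. Then*

$$\limsup_{H\to\infty}\frac{\ln\ln(3+\mathrm{Cost})}{\ln H}\ =\ \theta_F:=\limsup_{\eta\to0}\frac{\ln\max\{1,1/\lambda_F(\eta)\}}{\ln(1/\eta)}\ \in[0,1].$$

*Moreover, $\theta_F<1$ if and only if $F$ is differentiable with a Hölder continuous gradient on $\mathbb R^b$.*

Table 1 collects the special cases.

**Table 1: Planning cost for fixed $B,\epsilon,\alpha,p,A$ and $P_0$**

| Uncertainty | $\ln\mathrm{Cost}$, up to factors of $\ln H$ |
|---|---|
| None | $H$ |
| Any fixed set whose aggregator is not differentiable | $H$ |
| $L_1$ rewards | $H$ |
| $L_p$ rewards, $1<p<\infty$ | $H^{1/p}$ |
| $L_p$ rewards and kernel, $1<p<\infty$ | $H^{1/p}+\beta^2H$ |

Finally we return to the tabular model of [1]. There, all actions at a state share one set of allowed successors, which may be the whole state space.

**Theorem 5.** *Fix $1<p<\infty$. Suppose that $\mathrm{sp}(v^*)\le B$, that $\alpha_s\ge\alpha$, and that $\beta_s\le\delta P_0(s'|s,a)$ for all allowed transitions, with $\delta\le1$. Then $v^*$ can be computed within $\epsilon$, with high probability, in*

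$$(S^2A)^{1+o(1)}\,\big(1+(B/\alpha)^{1/q}(AH)^{1/p}+\delta^2H\big)$$

*operations, up to factors polylogarithmic in $H$, $B/\epsilon$ and $\max_s\alpha_s/\epsilon$.*

Robust value iteration takes $\tilde O(S^2AH)$ operations. It needs $\Omega(H)$ sweeps even at bounded span, as a path of length $H$ with a final reward shows.

## 6 Conclusion and future work

The temperature of the robust Bellman operator determines how the cost of planning depends on the horizon. For $L_p$ sets, the gain over nominal planning comes from reward uncertainty. It disappears when $\Gamma\ge H$ or when the kernel radius is constant, and our lower bound shows that this is unavoidable.

Removing the logarithmic factors from the exponent in Theorem 4 remains open. We also do not know how to compute witnesses efficiently for an arbitrary uncertainty set, and Theorem 4 counts only queries. We have not optimized constants or run experiments.

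## References

1. N. Kumar, K. Levy, K. Wang, S. Mannor. An efficient solution to s-rectangular robust Markov decision processes. arXiv:2301.13642, 2023.
2. G. Iyengar. Robust dynamic programming. *Math. Oper. Res.*, 2005.
3. A. Nilim, L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.*, 2005.
4. W. Wiesemann, D. Kuhn, B. Rustem. Robust Markov decision processes. *Math. Oper. Res.*, 2013.
5. E. Derman, M. Geist, S. Mannor. Twice regularized MDPs and the equivalence between robustness and regularization. *NeurIPS*, 2021.
6. C. P. Ho, M. Petrik, W. Wiesemann. Efficient algorithms for robust Markov decision processes with s-rectangular ambiguity sets. arXiv:2602.05591, 2026.
7. A. Asadi, K. Chatterjee, E. Goharshady, M. Karrabi, A. Montaseri, C. Pagano. Strongly polynomial time complexity of policy iteration for $L_\infty$ robust MDPs. arXiv:2601.23229, 2026.
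8. H. Zhong, Y. Ye. Linear programming representations and strongly polynomial algorithms for robust Markov decision processes. arXiv:2610.02131, 2026.
9. A. Soleymani, G. Farina. A quasipolynomial algorithm for $\ell_\infty$ contractions. arXiv:2610.30122, 2026.
10. Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612, 2026.
11. M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Mach. Learn.*, 2002.
12. J.-B. Grill, O. D. Domingues, P. Ménard, R. Munos, M. Valko. Planning in entropy-regularized Markov decision processes and games. *NeurIPS*, 2019.
13. M. Meunier, C. Reisinger, Y. Zhang. Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo. arXiv:2503.21224, 2025.
14. D. Goldberg, Y. Chen. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.
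15. M. Geist, B. Scherrer, O. Pietquin. A theory of regularized Markov decision processes. *ICML*, 2019.
16. Z. Li et al. Bridging the gap between Newton–Raphson method and regularized policy iteration. arXiv:2310.07211, 2023.
17. E. Todorov. Linearly-solvable Markov decision problems. *NeurIPS*, 2006.
18. J. Grand-Clément, M. Petrik. On the convex formulations of robust Markov decision processes. arXiv:2209.10187, 2022.
19. P. Barrieu, N. El Karoui. Monotone stability of quadratic semimartingales with applications to unbounded general quadratic BSDEs. *Ann. Probab.*, 2013.
20. R. Tevzadze. Solvability of backward stochastic differential equations with quadratic growth. *Stoch. Process. Appl.*, 2008.
21. D. Bertsekas, S. Ioffe. Temporal differences-based policy iteration and applications in neuro-dynamic programming. MIT report, 1996.
22. A. Ahmadinejad, A. Jambulapati, A. Saberi, A. Sidford. Perron–Frobenius theory in nearly linear time. *SODA*, 2019. arXiv:1810.02348.

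## How to read the appendix

1. Appendix A analyzes Algorithm 1 and proves Theorem 1.
2. Appendix B proves Theorem 4 and Corollary 1.
3. Appendix C treats $L_p$ sets and proves Theorems 2, 3 and 5.

## A Robust Iteration (Main)

Let $v^*_h$ be the fixed point of $\mathcal T_h$. By monotonicity and contraction, $v\le\mathcal T_hv+\xi$ implies $v\le v^*_h+h\xi$, and $v\ge\mathcal T_hv$ implies $v\ge v_h^*$.

### A.1 Merging the witnesses

**Lemma 1.** *Let $m^\pm$ witness $(2\lambda,\eta)$-softness at $u$, and let $m=(m^++m^-)/2$. Then $\mathrm{smax}_{m^\pm,2\lambda}\le\mathrm{smax}_{m,\lambda}+\eta$. In particular, $m$ witnesses both inequalities of $(\lambda,2\eta)$-softness at $u$.*

*Proof.* Comparing the two ends of (2) gives $\langle m^+,z\rangle\langle m^-,1/z\rangle\ge e^{-\eta/\lambda}$ for every positive vector $z$. Take $z=\sqrt{(m^-+t)/(m^++t)}$ and let $t\downarrow0$. This gives $\sum_i\sqrt{m_i^+m_i^-}\ge1-\eta/(2\lambda)$. Summing over the support of $m$,

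$$\sum_i\frac{(m_i^\pm)^2}{m_i}=1+\sum_i\frac{(m_i^+-m_i^-)^2}{4m_i}\le1+\sum_i\Big(\sqrt{m_i^+}-\sqrt{m_i^-}\Big)^2\le e^{\eta/\lambda}.$$

By Cauchy–Schwarz, $\langle m^\pm,e^{w/(2\lambda)}\rangle^2\le e^{\eta/\lambda}\langle m,e^{w/\lambda}\rangle$. Now take logarithms. ∎

Suppose that, at each state, $m_s$ witnesses both inequalities of $(\lambda,\eta)$-softness at $Q_s^v$. Jensen's inequality gives $\sum_im_s(i)e^{\gamma\langle K(\cdot|s,i),w\rangle/\lambda}\le(Me^{w/\lambda})(s)^\gamma$. Hence, for every $w\in\mathbb R^S$,

$$-\gamma\lambda\ln Me^{-w/\lambda}-\eta\ \le\ \mathcal T_h(v+w)-\mathcal T_hv\ \le\ \gamma\lambda\ln Me^{w/\lambda}+\eta,\tag{4}$$

where $\gamma=1-1/h$.

### A.2 One update

**Lemma 2.** *Let $N\ge32$ and $\xi\ge0$, and suppose $v\le\mathcal T_hv+\xi$ and $v_h^*-v\le E$. If $N\le h$, let $M$ be any stochastic matrix satisfying (4) with $\lambda=E/N$ and $\eta=E/(32h)$. Then the increment $w$ of Algorithm 1 satisfies*

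$$\text{(i)}\quad v+w\le\mathcal T_h(v+w)+\xi,\qquad\qquad\text{(ii)}\quad v_h^*-v-w\le\Big(1-\frac1{32N}\Big)E .$$

*Proof.* Write $\mathcal T=\mathcal T_h$, and note that $g-\xi\le\mathcal Tv-v\le g$. If $N>h$, then $\mathcal T(v+g)\ge\mathcal Tv\ge v+g-\xi$ and $v^*_h-v-g\le\mathcal Tv^*_h-\mathcal Tv\le\gamma E$. This proves both claims.

Let $N\le h$. Then $1/h\le\rho\le1/4$ and $\eta=\rho\lambda/8$. The equation for $Y$ in (3) is a contraction, and its solution lies in $(0,1]$. Put $a=e^{-g/\lambda}\in(0,1]$.

(i) Let $f=\lambda\ln\frac2{1+Y}$, $\ell=-\lambda\ln Me^{-f/\lambda}$ and $c=\lambda/8$, so that $w=(f-c)_+$. By (3) and the weighted AM–GM inequality,

$$e^{-f/\lambda}\ge\frac{a+Y}2=a\big(\rho+(1-\rho)e^{-\ell/\lambda}\big)\ge a\,e^{-(1-\rho)\ell/\lambda}.$$

Thus $f-c\le g+(1-\rho)(\ell-c)-\eta$. Since $1-\rho\le\gamma$,

$$w\le g+\big(\gamma(\ell-c)-\eta\big)_+ .$$

The difference $\mathcal T(v+w)-\mathcal Tv$ is nonnegative by monotonicity. It is at least $\gamma(\ell-c)-\eta$ by the left half of (4), because $w\ge f-c$. Therefore $\mathcal T(v+w)\ge\mathcal Tv+w-g\ge v+w-\xi$.

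(ii) Let $Z=e^{(v_h^*-v-E)/\lambda}\in(0,1]$. Apply the right half of (4) to the increment $v_h^*-v$. Since $(E/h-\eta)/\lambda\ge2\rho$ and $x^\gamma\le x+1/h$ for $x\ge0$,

$$aZ\le e^{(\eta-E/h)/\lambda}(MZ)^\gamma\le(1-\rho)MZ+1/h .$$

Using $(1-a^2)/2\le1-a$, we obtain

$$\frac Z2=\frac{(1-a^2)Z}2+\frac{a\cdot aZ}2\le1-a+a(1-\rho)M\frac Z2+\frac1{2h}.$$

The vector $d=1-Y$ satisfies $d=1-a+a(1-\rho)Md$. Subtracting and taking the largest coordinate gives $Z/2-d\le1/(2h\rho)=2/N\le1/16$.

Consider a state where $v_h^*-v\ge E-\lambda/4$. There $Z\ge3/4$, so $d\ge5/16$. Hence $f=-\lambda\ln(1-d/2)\ge5\lambda/32$, and $w\ge\lambda/32$. At all other states the error is already below $E-\lambda/4$, and $w\ge0$. ∎

### A.3 Changing the horizon

**Lemma 3.** *Let $\omega=h'/h-1$. Every entry of $v^*_{h'}-v^*_h$ lies between $\omega\min v_h^*$ and $\omega\max v_h^*$. If $h'\ge h$ and $v\ge c$ for a constant $c$, then $\mathcal T_{h'}(v+\omega c)\ge\mathcal T_hv+\omega c$.*

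*Proof.* The two discounts satisfy

$$\gamma'(v+\omega c)=\gamma v+\omega c+(\gamma'-\gamma)(v-c).$$

This gives the second claim. For the first, take $v=v_h^*$ and let $c$ be its minimum or its maximum. One of the two vectors $z=v+\omega c$ satisfies $z\le\mathcal T_{h'}z$, and the other satisfies $z\ge\mathcal T_{h'}z$. ∎

Applying the lemma from $H$ down to any $h\le H$, where $|\omega|\le1$, gives $\mathrm{sp}(v_h^*)\le2B$.

### A.4 Proof of Theorem 1

There are $\lceil\log_2H\rceil$ phases. Each has $O(N)$ updates, and the last has $O(N\ln(B/\epsilon))$ more. This gives $J$.

Updates occur only when $\epsilon<E\le8B$. Then $E/128\in[\epsilon/128,B]$, so $\lambda_{F_s}(E/(128H))>2E/N$ and the required witnesses exist. By Lemma 1, (4) holds with slack $E/(64H)$.

We prove correctness for a *perturbed run*. In such a run, $M$ is any matrix allowed by Lemma 2, and the result of each update may be changed by at most

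$$\zeta=\epsilon/(64NJH)$$

in the sup-norm. We claim that after $k$ updates,

$$v\le\mathcal T_hv+2k\zeta\qquad\text{and}\qquad v_h^*-v\le E.\tag{5}$$

Updates preserve (5), by Lemma 2 and because $\zeta\le E/(64N)$. The first inequality also gives $v\le v_h^*+\epsilon$.

Before each change of horizon we therefore have $\|v-v_h^*\|_\infty\le B$. This includes the first change, where $v=v_1^*$. With $c=v(s_0)-4B$, it follows that $v\ge c$ and $\max v_h^*\le c+7B$. By Lemma 3 the shift preserves the first inequality of (5), and

$$v^*_{h'}-(v+\omega c)\le B+\omega(\max v_h^*-c)\le8B .$$

So (5) holds throughout. At termination $E\le\epsilon$, which gives $\|v-v^*\|_\infty\le\epsilon$. ∎

Along the run $-B\le v_h^*-v\le8B$, so $\mathrm{sp}(v)\le11B$.

## B Query Complexity

### B.1 Upper bound in Theorem 4

Set $L=\lceil H\ln(3B/\zeta)\rceil$ and $\nu=\zeta/(6b(L+1))$. Since $D\le H\ln b$, both $L$ and $B/\nu$ are polynomial in $bHB/\epsilon$.

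For each step of Algorithm 1 we construct a randomized routine $V(s)$ with standard deviation at most $\nu$. Every call uses fresh randomness. We will show that the *means* $v(s)=\mathbb EV(s)$ form a perturbed run, so errors add up across levels instead of multiplying. The first routine returns $F_s(R_0(s,\cdot))$ exactly. Suppose that $V$ has been constructed.

**Local step at $s$.** For each branch, average $V$ over $\lceil1+121B^2/\nu^2\rceil$ sampled successors. This gives an unbiased estimate $\hat Q$ of $Q_s^v$ whose coordinates have variance at most $\nu^2$. Set $\hat g=(F_s(\hat Q)-V(s))_+$. Its root mean square error is at most $2b\nu$.

If $N\le h$, let $\hat m$ be the averaged witness at $\hat Q$. Because $F_s$ is 1-Lipschitz, $\hat m$ is a witness at $Q_s^v$ with temperature $\lambda$ and slack $E/(64H)+2\|\hat Q-Q_s^v\|_\infty$. Take expectations and use the concavity of $m\mapsto\mathrm{smax}_{m,\lambda}$. Then $\bar m_s=\mathbb E\hat m$ is a witness with slack

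$$E/(64H)+2b\nu\le E/(32h).$$

Hence the matrix $M$ built from $\bar m$ is allowed by Lemma 2.

**Rollout from $s$.** At each visited state, perform a local step, draw a branch from $\hat m$, and sample the next state. The visited states $x_0=s,x_1,\dots$ form a Markov chain with kernel $M$. Let $\tau$ be independent of the chain, with $\Pr(\tau\ge t)=(1-\rho)^t$. The solution of (3) is

$$Y(s)=\mathbb E\exp\Big(-\sum_{t=0}^{\tau}g(x_t)/\lambda\Big).$$

The rollout returns $\exp(-\sum_{t\le\min(\tau,L)}\hat g_t/\lambda)\in[0,1]$. Its bias is at most $e^{-L/H}+2(L+1)b\nu/\lambda$.

**The next routine.** Average $\lceil9B^2/\zeta^2\rceil$ rollouts, insert the average into the formula for $w$, and add $V(s)$. That formula is $\lambda$-Lipschitz in $Y$, and $\lambda\le B$. Truncation, estimation of $g$ and sampling therefore each move the mean by at most $\zeta/3$.

If $N>h$, return $V(s)+\hat g$ instead. For a change of horizon, return $V(s)+\omega(V(s_0)-4B)$, whose mean is exact.

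In every case the mean is a valid step of a perturbed run, and the standard deviation is at most $2B$. Averaging $\lceil4B^2/\nu^2\rceil$ copies restores the deviation to $\nu$.

Each of the $J+\lceil\log_2H\rceil$ levels multiplies the number of queries by $(bHB/\epsilon)^{O(1)}$. By Chebyshev's inequality, the last routine is within $2\epsilon$ of $v^*(s_0)$ with probability at least $3/4$. Replacing $\epsilon$ by $\epsilon/2$ proves the bound. ∎

### B.2 Lower bound in Theorem 4

Fix $E\in[33\epsilon,B]$, $\eta=E/H$ and $\lambda>\lambda_F(\eta)$. If the temperature is infinite there is nothing to prove. At some point $u$, one inequality of (2) has no witness. We may assume it is the right one: otherwise replace $F$ by $-F(-\,\cdot)$ and negate all rewards. After translating $u$, we may also assume $F(u)=0$.

**A hidden direction.** For each $m\in\Delta_b$, some $w$ violates the right inequality. Adding a constant to $w$, we obtain

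$$F(u+w)=0,\qquad\langle m,e^{w/\lambda}\rangle<e^{-\eta/\lambda}.$$

By compactness of $\Delta_b$, finitely many such $w$ serve all $m$. The minimax theorem then gives a finitely supported random vector $X$ with

$$F(u+X)=0\ \text{ always},\qquad\mathbb E\,e^{X_i/\lambda}\le e^{-\eta/\lambda}\ \text{ for every }i.\tag{6}$$

**The instances.** Let $T=\lceil H\rceil$. The states are the strings over $\{1,\dots,b\}$ of length at most $T$, together with an absorbing state that follows the strings of length $T$. Branch $i$ appends the letter $i$, and $s_0$ is the empty string. The rewards are $R_0(s,\cdot)=u+f(s)\mathbf 1$. In the *null* instance $f=0$, so $v^*=0$.

For the *planted* instance, draw independent copies $X^1,\dots,X^T$ of $X$. Declare $s_0$ live, with $y(s_0)=E/16$. A live string $s$ is *final* if $y(s)\ge E/4$ or $|s|=T$. Otherwise its children are live, with

$$\gamma\,y(si)=y(s)+X^{|s|+1}_i .$$

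Set $f=y_+$ at final strings and $f=0$ elsewhere.

A path meets only one final string, so $0\le v^*\le\max f$. At final strings, $v^*=f\ge y$. At the other live strings, backward induction and (6) give

$$v^*(s)\ge F\big(u+y(s)\mathbf 1+X^{|s|+1}\big)=y(s).$$

Hence $v^*(s_0)\ge E/16>2\epsilon$.

Put $\chi=e^{-E/(16\lambda)}$. By (6) and Markov's inequality, all $X_i^t\le E/4$ except with probability at most $bT\chi$. In that case $f\le(E/4+E/4)/\gamma\le E$, so the planted instance has span at most $B$.

**The rewards are hard to find.** Fix a string $s=i_1\cdots i_t$, and let $G=\sum_{j\le t}(X^j_{i_j}+\eta/4)$. By (6),

$$\mathbb E\,e^{G/\lambda}\le e^{-3t\eta/(4\lambda)}.$$

If $s$ is live, each of its proper prefixes has $(1-\gamma)y<\eta/4$. Summing the recursion gives $\gamma y(s)\le E/16+G$.

- If $t<T$, then $f(s)\ne0$ requires $\gamma y(s)\ge E/8$, and so $G\ge E/16$.
- If $t=T$, then $f(s)\neq0$ requires $G>-E/16$, while $T\eta\ge E$.

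In both cases Markov's inequality gives $\Pr(f(s)\ne0)\le\chi$.

Run a correct planner with $k$ queries on the null instance. Its queries are independent of $X^1,\dots,X^T$. With probability at least $2/3-k\chi-bT\chi$, three things happen together: its output is at most $\epsilon$, its run on the planted instance is identical, and that instance has span at most $B$. On this event it errs on an admissible instance, so the event has probability at most $1/3$. Therefore $k+bT\ge1/(3\chi)$.

Let $\lambda\downarrow\lambda_F(\eta)$ and take the supremum over $E$. ∎

### B.3 Proof of Corollary 1

For fixed $\epsilon'\le B$ we have $B/\lambda_F(B/H)\le D(\epsilon')\le B/\lambda_F(\epsilon'/H)$. Theorem 4 then gives the formula, and $\lambda_F(\eta)\ge\eta/\ln b$ gives $\theta_F\le1$.

Suppose $\nabla F$ is Hölder continuous with exponent $a\in(0,1]$. Fix $u$, and note that $x=\nabla F(u)\in\Delta_b$. For $\lambda\le1/2$, put $m=(1-\lambda)x+\lambda\mathbf 1/b$ and $t=\lambda\ln(b/\lambda)$. Translate any given $w$ so that $\mathrm{smax}_{m,\lambda}(w)=0$. Then $w\le t$, and $w'=\max(w,-t)$ satisfies

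$$F(u+w)-F(u)\le\langle x,w'\rangle+O(t^{1+a})\le\lambda\big(\langle x,e^{w'/\lambda}\rangle-1\big)+O(t^{1+a})\le3\lambda^2+O(t^{1+a}).$$

The left inequality of (2) is symmetric. Thus $\theta_F\le1/(1+a)<1$.

Conversely, let $\theta_F<\theta<1$. For small $\eta$, the map $F$ is $(\eta^\theta,\eta)$-soft. Take $\eta=t^{1+a}$ with $a=(1-\theta)/(1+\theta)$. By (1) and (2), for $\|w\|_\infty\le t$,

$$|F(u+w)+F(u-w)-2F(u)|\le2\eta+t^2\eta^{-\theta}=3t^{1+a}.$$

Let $d_t(u)$ be the forward difference quotient of $F$ with step $t$ in a fixed coordinate. The display gives $|d_{2t}-d_t|\le\frac32t^a$. Along $t=2^{-k}$, the quotients therefore converge uniformly, with error $O(t^a)$, to the weak partial derivative $d$.

Each $d_t$ is $(2/t)$-Lipschitz, so $|d(u)-d(u')|\le O(t^a)+2\|u-u'\|_\infty/t$. Optimizing $t$ and using $0\le d\le1$ shows that $d$ is Hölder continuous. Hence $F$ is continuously differentiable with a Hölder gradient. ∎

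## C Soft $L_p$ Water Filling lemma

Let $W_\alpha(Q)=\max_{\pi\in\Delta_A}\langle\pi,Q\rangle-\alpha\|\pi\|_q$. The water filling lemma of [1] states that, for $\alpha>0$, $W_\alpha(Q)$ is the unique $x$ with

$$\sum_a(Q_a-x)_+^p=\alpha^p.\tag{7}$$

**Lemma 4.** *If $\eta=A(p\lambda)^p/\alpha^{p-1}$ is less than $\alpha$, then $W_\alpha$ is $(\lambda,\eta)$-soft, with one explicit witness for both inequalities.*

*Proof.* Let $t_0=p\lambda$, and define

$$\varphi(t)=t^p\quad(t\ge t_0),\qquad\varphi(t)=t_0^p\,e^{(t-t_0)/\lambda}\quad(t\le t_0).$$

This function is continuously differentiable, increasing and convex, and $t_+^p\le\varphi(t)\le t_+^p+t_0^p$. Also $\varphi'(t)e^{-t/\lambda}$ is nonincreasing. Hence, for all real $t$ and $w$,

$$\varphi'(t)\,w\le\varphi(t+w)-\varphi(t)\le\lambda\varphi'(t)(e^{w/\lambda}-1).\tag{8}$$

Let $\tilde W(Q)$ be the solution $x$ of $\sum_a\varphi(Q_a-x)=\alpha^p$, and let $m_a\propto\varphi'(Q_a-\tilde W(Q))$. Sum (8) over actions. If $\langle m,w\rangle=0$, we get $\tilde W(Q+w)\ge\tilde W(Q)$. If $\mathrm{smax}_{m,\lambda}(w)=0$, we get the reverse inequality. Translating $w$ gives

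$$\langle m,w\rangle\le\tilde W(Q+w)-\tilde W(Q)\le\mathrm{smax}_{m,\lambda}(w).$$

It remains to show that $t=\tilde W(Q)-W_\alpha(Q)$ lies in $[0,\eta]$. It is nonnegative because $\varphi(\cdot)\ge(\cdot)_+^p$. The vector $y=(Q-\tilde W(Q))_+$ has $\|y\|_p^p\ge\alpha^p(1-\eta/\alpha)$, so $\|y\|_p\ge\alpha-\eta>0$. Choose $z\ge0$ supported where $y>0$, with $\|z\|_q=1$ and $\langle z,y\rangle=\|y\|_p$. By (7) and Hölder's inequality,

$$\alpha\ge\langle z,Q-W_\alpha(Q)\rangle=\|y\|_p+t\|z\|_1\ge\alpha-\eta+t.\qquad∎$$

### C.1 Proof of Theorem 2

**Upper bound.** Fix $\eta>0$. The map $W_\alpha$ is $(\lambda,\eta)$-soft whenever

$$\lambda\le\max\big\{\eta/\ln A,\ \ p^{-1}\alpha^{1/q}(\eta/A)^{1/p}\big\}.\tag{9}$$

The first term comes from uniform witnesses. The second comes from Lemma 4 if $\eta<\alpha$. If $\eta\ge\alpha$, it is at most the first, because $pA^{1/p}\ge\ln A$.

Write $(Pu)_a=\langle P_a,u\rangle$. By the minimax theorem, $F(u)=\min_PW_\alpha(Pu)$. Let $\bar P$ be a minimizer, and let $m$ be a witness for $W_\alpha$ at $\bar Pu$. With $m^+_{(a,j)}=m_a\bar P_a(j)$, Jensen's inequality gives

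$$F(u+w)-F(u)\le\mathrm{smax}_{m,\lambda}(\bar Pw)+\eta\le\mathrm{smax}_{m^+,\lambda}(w)+\eta.$$

Let $\pi$ be any maximizer at $u$, and put $m^-_{(a,j)}=\pi_aP_{0,a}(j)$. Every admissible $P$ satisfies $|P_a(j)/P_{0,a}(j)-1|\le\delta$, so $\mathrm{KL}(P_a\|P_{0,a})\le\delta^2$. Keeping $\pi$ fixed and using (1),

$$F(u+w)-F(u)\ge\min_P\langle\pi,Pw\rangle\ge\mathrm{smin}_{m^-,\lambda}(w)-\lambda\delta^2.\tag{10}$$

So $F$ is $(\lambda,\eta)$-soft if (9) holds and $\lambda\delta^2\le\eta$. Taking $\eta=E/H$ with $E\le B$ gives the upper bound.

**Lower bound.** Suppose $F$ is $(\lambda,\eta)$-soft with $\eta=B/H$. On vectors that depend only on the action, $F$ equals $W_\alpha$. Take $u=(\alpha,0,\dots,0)$, so that $F(u)=0$. Let $\mu$ be the weight that $m^+$ gives to actions $2,\dots,A$. We test (2) with $w=(0,t,\dots,t)$.

As $t\to-\infty$, $F(u+w)$ stays at $0$. Thus $0\le\eta+\lambda\ln(1-\mu)$, and $\lambda\mu\le\eta$.

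Next take $t=3\eta+\big(3p\alpha^{p-1}\eta/(A-1)\big)^{1/p}$. By convexity, $(\alpha-3\eta)_+^p+(A-1)(t-3\eta)^p\ge\alpha^p$. So (7) gives $F(u+w)\ge3\eta$, and

$$2\eta\le\lambda\mu(e^{t/\lambda}-1)\le\eta(e^{t/\lambda}-1).$$

Therefore $\lambda\le t\le B(3/H+6/\Gamma)$, which gives $D\ge\min(H,\Gamma)/9$.

Finally let $\beta>0$ and $t=\beta\lambda$. Let $u$ be $0$ on the branches of action 1 and $-\alpha-t$ elsewhere. Let $w$ be $t$ on branch $(1,1)$, $-t$ on branch $(1,2)$, and $0$ elsewhere. By (7), $F(u)=-\alpha$ and $F(u\pm w)=-\alpha+\min_P\langle P_1,\pm w\rangle$. Nature can move mass $\beta/2$ between the two branches, so (1) and (2) give

$$-2\eta-t^2/\lambda\ \le\ F(u+w)+F(u-w)-2F(u)\ \le\ -2\beta t .$$

Hence $\beta^2\lambda\le2\eta$, and $D\ge\beta^2H/2$. ∎

Both test points $u$ depend only on the action. The hard instances of Appendix B.2 can therefore be taken with ordinary state-action rewards.

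### C.2 Proof of Theorem 3

Let $v=v^\pi$, so that $v\le\mathcal Tv=\mathcal T^{\pi'}v$. Define $\Gamma$ with $B=E$, and put $N=256(1+p\Gamma+\delta^2H)$. If $N>H$, the claim follows from $v^{\pi'}\ge\mathcal Tv$.

Otherwise form the update (3) with $h=H$, using the witnesses of Appendix C.1 with $m^-$ built from $\pi'$. Inequality (10) was proved with the policy held fixed. By Lemma 1, the left half of (4) therefore holds for $\mathcal T^{\pi'}$ too.

The proof of Lemma 2(i) uses only that half and monotonicity. It gives $v+w\le\mathcal T^{\pi'}(v+w)$, and so $v^{\pi'}\ge v+w$. Lemma 2(ii) completes the proof. ∎

### C.3 Proof of Theorem 5

Let $Q_s(a)=R_0(s,a)+\gamma\langle P_0(\cdot|s,a),v\rangle$. By Theorem 2 of [1],

$$(\mathcal T^\pi v)(s)=\langle\pi_s,Q_s\rangle-\sigma_s\|\pi_s\|_q,\qquad\sigma_s=\alpha_s+\gamma\beta_s\min_{c\in\mathbb R}\|v-c\mathbf 1\|_q\ \ge\alpha,$$

where the last norm is over the allowed successors of $s$. Let $y_a^-$ and $y_a^+$ be the smallest and largest admissible values of $\gamma\langle P(\cdot|s,a),w\rangle$. Then

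$$W_{\sigma_s}(Q_s+y^-)\le\mathcal T(v+w)(s)\le W_{\sigma_s}(Q_s+y^+).$$

By (1), $\pm y_a^\pm\le\gamma\,\mathrm{smax}_{P_0(\cdot|s,a),\lambda}(\pm w)+\lambda\delta^2$.

Run Algorithm 1 with $N=256(1+p\Gamma+\delta^2H)$. For $E\le8B$, both $A(p\lambda)^p/\alpha^{p-1}$ and $\lambda\delta^2$ are at most $E/(256H)$. If $N\le h$, then $\Gamma\le H$. This forces $B\le\alpha H$, so Lemma 4 applies to $W_{\sigma_s}$.

Let $m_s$ be its witness at $Q_s$, and let $M(\cdot|s)=\sum_am_s(a)P_0(\cdot|s,a)$. The bounds above give (4) with slack $E/(128H)$. By Appendix A.4, $O(N\ln(HB/\epsilon))$ updates suffice.

Computing $Q$ and $M$ takes $O(S^2A)$ operations. The quantities $\sigma_s$, $W_{\sigma_s}$ and $\tilde W$ are found by bisection. Logarithmically many bisection steps keep their errors within the spare slack and the tolerance $\zeta$, because $W_\sigma$ is 1-Lipschitz in $\sigma$ and $\ln\varphi'$ is $(1/\lambda)$-Lipschitz.

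The system (3) has matrix $I-G$ with $G\ge0$ and row sums of $G$ at most $1-1/H$. Its inverse has $\infty$-norm at most $H$ and $1$-norm at most $SH$. Theorem 2 of [22] solves such a system with $z$ nonzero entries, with high probability, in $z^{1+o(1)}$ time, up to factors polylogarithmic in these norms and the inverse accuracy. Here $z\le S^2$. Solving for $Y$ to accuracy $\zeta/(2B)$ keeps the run a perturbed run, which proves the theorem. ∎
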